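# A Characterization of the Greedy-Applicable Arm Feature Distributions and Sharp Distribution-Free Regret in the Sparse Linear Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study greedy arm selection in the sparse linear contextual bandit problem. Its known regret bounds require the selected features to be diverse, and an arm feature distribution that guarantees this is called greedy-applicable. Earlier work gives sufficient conditions based on symmetry, anti-concentration, or an independent arm from a special family. First, we give a necessary and sufficient condition, valid for arbitrarily correlated arms with finite second moments. Second, we bound the regret without any diversity assumption when the $K$ arms are conditionally i.i.d. from an arbitrary bounded distribution. For sparsity $s_0$, dimension $d$ and horizon $T$, a sparsity-agnostic greedy algorithm has regret $\tilde O(\sqrt{s_0T})$ if $K=2$, and $O(K(s_0\log dT)^{1/K}T^{1-1/K})$ if $K\ge3$. No compatibility, eigenvalue, density or margin condition is used. A matching lower bound determines the worst-case regret of this algorithm up to a universal constant.

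## 1 Introduction

In the linear contextual bandit problem, a learner repeatedly observes $K$ feature vectors, selects one, and receives a noisy linear reward. In applications such as recommendation, the features are high-dimensional and only a few coordinates matter. The greedy policy, which selects the arm with the best estimated reward, is attractive here because it needs neither forced exploration nor knowledge of the sparsity.

The analysis of this policy rests on the diversity of the selected features. Oh, Iyengar, and Zeevi (2021) derived diversity from an approximate symmetry about the origin. Ichikawa et al. (2024) named the distributions that guarantee diversity *greedy-applicable*. They proved that the property passes from a component to a mixture. They also proved it when one arm is independent of the others, has selection probability bounded away from zero, and follows one of several *basis* distributions. They left three questions open: what happens when all arms are correlated, which other bases exist, and how large the resulting compatibility constant is.

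In this paper, we answer the first two questions in general, and the third for a class that contains all conditionally i.i.d. arms. A distribution fails to be greedy-applicable exactly when some lexicographic preference confines the selected features to a hyperplane whose normal lies in the compatibility cone (Theorem 1). This yields a description of all bases and of all greedy-applicable product distributions (Theorem 2). For conditionally i.i.d. arms, we also find the worst-case dependence of the compatibility constant on $s_0$ and $K$ (Theorem 3).

This constant can be arbitrarily small or zero, so a regret bound that depends on it is not uniform over distributions. We therefore give a second analysis that does not use it. For conditionally i.i.d. arms, the greedy LASSO algorithm has sublinear regret under every bounded distribution (Theorem 4). With an $\ell_0$ penalty, we determine the worst-case regret up to a universal constant (Theorems 5 and 6). With $\delta=\min\{1,s_0\log(dT)/T\}$, it is

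$$
\Theta\Big(T\sqrt{\delta\log(e/\delta)}\Big)\quad(K=2),\qquad\quad
\Theta\Big(T\min\{1,K\delta^{1/K}\}\Big)\quad(K\ge3).
$$

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the characterization, Section 5 the regret bounds, and Section 6 a discussion of the limitations. The proofs are in the appendix.

## 2 Related Works

For the sparse problem, Oh, Iyengar, and Zeevi (2021) proved an $O(s_0\sqrt{T\log dT})$ bound under compatibility, relaxed symmetry and, for $K>2$, balanced covariance. Ariu, Abe, and Proutière (2022) analyzed a thresholded variant under related conditions. Ren and Zhou (2024) obtained $\tilde O(\sqrt{s_0T})$ under a diversity condition on the selected arm, together with an $\Omega(\sqrt{s_0T})$ lower bound. They verified their condition for several classes, including arbitrarily correlated arms whose projections have bounded densities. Wen, Li, and Zheng (2026) obtained the same rate for quantile rewards, directly assuming a restricted eigenvalue form of greedy-applicability. The work closest to ours is Ichikawa et al. (2024), whose results we recall in Section 3.3.

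Faster rates are known under further conditions. Lee, Hwang, and Oh (2025) proved polylogarithmic regret under a margin condition and compatibility of the optimal arm. Their algorithm uses forced sampling unless diversity is also assumed. In the dense setting, Bastani, Bayati, and Khosravi (2021) proved logarithmic regret for the greedy policy under covariate diversity and a margin condition. Kim and Oh (2024) proved polylogarithmic regret for densities with a controlled log-gradient. The smoothed analysis of Kannan et al. (2018) obtains diversity from Gaussian perturbations. To our knowledge, no earlier bound for the greedy policy is uniform over all bounded distributions of i.i.d. arms.

Slivkins, Xu, and Zuo (2025) characterized when the greedy policy has sublinear regret for finite sets of contexts, arms and reward functions. They also gave a margin-dependent extension to infinite classes of non-contextual reward functions. Our characterization concerns sample diversity and allows infinite supports and all linear scores. In that generality, limits of greedy policies must be considered (Example 1).

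Several of our tools are classical. Lexicographic half-spaces are studied by Martínez-Legaz and Singer (1988), and Lemma 1 is a version of the compactness of generalized affine functions in Geyer (1990). Prediction bounds without design conditions are well known in offline regression (Bunea, Tsybakov, and Wegkamp 2007; Bühlmann and van de Geer 2011). Our use of truncated errors is in the spirit of the small-ball method of Mendelson (2015).

## 3 Preliminary

### 3.1 Problem Setup

Let $K,d,T\ge2$. In round $t$, the features $\mathcal X^t=(X_1^t,\dots,X_K^t)\in(\mathbb R^d)^K$ are drawn from a distribution $P$, independently of the past. All distributions in this paper have finite second moments. The learner selects $a_t\in[K]$ and observes

$$r_t=X_{a_t}^{t\top}\beta^*+\epsilon_t .$$

Given the past, $\mathcal X^t$ and $a_t$, the noise $\epsilon_t$ is $\sigma$-sub-Gaussian, with $\sigma>0$. The support $\mathcal S$ of $\beta^*$ has size $s_0\ge1$. The regret is

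$$R(T)=\sum_{t=1}^T\mathbb E\Big[\max_kX_k^{t\top}\beta^*-X_{a_t}^{t\top}\beta^*\Big].$$

Let $\mathrm{Top}_\beta(\mathcal X)=\arg\max_k\beta^\top X_k$. The greedy policy for $\beta$ selects an arm uniformly from this set, and $\mathrm{reg}(\beta)$ denotes its expected regret in one round. A greedy algorithm uses an estimate $\hat\beta_{t-1}$ in round $t$, with $\hat\beta_0=0$. Hence $R(T)=\sum_t\mathbb E[\mathrm{reg}(\hat\beta_{t-1})]$.

We use the following standard assumption only where it is stated.

**Assumption 1.** Almost surely $\|X_k\|_\infty\le x_{\max}$ for all $k$, and $\|\beta^*\|_1\le b$.

### 3.2 The Compatibility Constant under the Greedy Policy

Let $\mathcal D=\{v\ne0:\|v_{\mathcal S^c}\|_1\le3\|v_{\mathcal S}\|_1\}$. The compatibility constant of a positive semi-definite matrix $A$ is given by

$$\phi_{\mathcal S}(A)^2=\min_{v\in\mathcal D}\frac{s_0\,v^\top Av}{\|v_{\mathcal S}\|_1^2}.$$

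The set $\{v\in\mathcal D:\|v_{\mathcal S}\|_1=1\}$ is compact, so the minimum is attained and $\phi_{\mathcal S}$ is continuous. Define

$$
G_\beta=\mathbb E\Big[\frac1{|\mathrm{Top}_\beta|}\sum_{k\in \mathrm{Top}_\beta}X_kX_k^\top\Big],\qquad
\Sigma=\frac1K\sum_k\mathbb E[X_kX_k^\top],\qquad \phi_0=\phi_{\mathcal S}(\Sigma). \tag{1}
$$

**Definition 1.** $P$ is *greedy-applicable* if $\phi_*(P):=\inf_{\beta\in\mathbb R^d}\phi_{\mathcal S}(G_\beta)>0$.

Ichikawa et al. (2024) require a positive lower bound for the time averages of $G_{\beta_t}$ along all parameter sequences. The two definitions agree, because $\phi_{\mathcal S}^2$ is concave and constant sequences are allowed. Under Assumption 1, their Lemma 4 bounds the regret of the greedy LASSO algorithm by $O(\sigma x_{\max}^2s_0\phi_*^{-2}\sqrt{T\log dT})$ plus a term independent of $T$.

### 3.3 Existing Assumptions for the Arm Feature Distribution

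The classes of Ichikawa et al. (2024) rest on two assumptions about a fixed arm $i$.

**Assumption 2.** $X_i$ is independent of $(X_k)_{k\ne i}$.

**Assumption 3.** $\inf_\beta\Pr(\text{the greedy policy for }\beta\text{ selects }i)>0$.

We call a distribution $\mu$ on $\mathbb R^d$ a *basis* if every $P$ that satisfies these assumptions with $X_i\sim\mu$ is greedy-applicable. Their Theorems 2 and 4 state that finite mixtures of non-degenerate Gaussians, and of radial densities, are bases. They treat low-rank Gaussian and discrete distributions under an additional condition that involves the other arms. Their Theorem 1 states that $c\tilde P+(1-c)Q$ is greedy-applicable whenever $\tilde P$ is and $c>0$.

## 4 Characterization of the Greedy-Applicable Distributions

The infimum in Definition 1 need not be attained. We therefore enlarge the family of greedy policies by allowing ties to be broken by further linear scores.

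A *flag* is an orthonormal sequence $\mathbf u=(u_1,\dots,u_m)$ in $\mathbb R^d$, with $0\le m\le d$. Let $\mathrm{sgn}_{\mathbf u}(z)$ be the sign of the first nonzero number among $u_1^\top z,\dots,u_m^\top z$, or $0$ if there is none. Write $y\succeq_{\mathbf u}z$ if $\mathrm{sgn}_{\mathbf u}(y-z)\ge0$. This is a total preorder. Let

$$\mathrm{Top}_{\mathbf u}(\mathcal X)=\{k:X_k\succeq_{\mathbf u}X_j\text{ for all }j\},$$

and define $G_{\mathbf u}$ by (1) with this set.

**Definition 2.** A *trap* for $P$ is a flag $\mathbf u$ together with a vector $v\in\mathcal D$ such that, almost surely, $v^\top X_k=0$ for every $k\in\mathrm{Top}_{\mathbf u}(\mathcal X)$.

**Theorem 1.** *For every arm feature distribution $P$,*

$$\phi_*(P)=\min_{\mathbf u}\phi_{\mathcal S}(G_{\mathbf u}),$$

*and the minimum over flags is attained. Consequently, $P$ is greedy-applicable if and only if it has no trap.*

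Thus the uniform bound in Definition 1 depends only on the null sets of $P$.

**Corollary 1.** *Each of the following implies that $P$ is greedy-applicable.*

*(a) Some greedy-applicable $\tilde P$ is absolutely continuous with respect to $P$.*

*(b) Assumption 3 holds, and $\Pr(v^\top X_i=0)=0$ for all $v\in\mathcal D$.*

Closure under mixtures is the case of (a) in which $d\tilde P/dP$ is bounded. Part (b) extends the Gaussian mixture and radial results to every density and removes Assumption 2.

### 4.1 Bases and Independent Arms

Under independence, the criterion can be read from the marginals. A *generalized half-space* is a Borel set $H\subset\mathbb R^d$ that is upward closed for some flag $\mathbf u$. That is, $z\in H$ and $y\succeq_{\mathbf u}z$ imply $y\in H$. Ordinary open and closed half-spaces are examples.

**Theorem 2.**

*(a) A distribution $\mu$ is a basis if and only if $\mu(H\setminus v^\perp)>0$ for every $v\in\mathcal D$ and every generalized half-space $H$ with $\mu(H)>0$.*

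*(b) A product $\mu_1\otimes\dots\otimes\mu_K$ fails to be greedy-applicable if and only if there are $v\in\mathcal D$ and a generalized half-space $H$ such that $\mu_j(H)=1$ for some $j$ and $\mu_k(H\setminus v^\perp)=0$ for all $k$.*

The condition in (b) forces $\mu_j(v^\perp)=1$. Hence independent arms are greedy-applicable whenever $\phi_{\mathcal S}(\mathbb E[X_kX_k^\top])>0$ for each $k$.

### 4.2 The Size of the Compatibility Constant

For quantitative results, we consider distributions under which a large projection of one arm can also occur for all arms at once.

**Definition 3.** For $L\ge1$, $P$ is *$L$-overlapping* if, for all $v\in\mathbb R^d$ and $z\ge0$,

$$\frac1K\sum_k\Pr(|v^\top X_k|>z)\le L\,\Pr\Big(\min_k|v^\top X_k|>z\Big)^{1/K}.$$

**Remark 1.** Suppose that the arms are i.i.d. conditionally on a latent variable. Then $P$ is $1$-overlapping by Jensen's inequality. For example, a user arrives, $K$ items are sampled independently from a user-dependent pool, and the features are any function of the user and the item. More generally, suppose that $P$ has such a component with weight $c$ and arm marginal $\mu$, and that every arm marginal of $P$ is at most $C\mu$. Then $P$ is $Cc^{-1/K}$-overlapping. The features may be discrete, asymmetric or linearly dependent.

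Throughout, we write

$$\rho=\frac{\phi_0^2}{16Ls_0x_{\max}^2}.$$

**Theorem 3.** *Under Assumption 1, every $L$-overlapping $P$ satisfies*

$$\phi_0^2\rho^{K-1}/L\le\phi_*(P)^2\le\phi_0^2 .$$

*Conversely, for every even $s_0\le d$ and every $\phi_0\in(0,1]$, there are i.i.d. arms in $\{-1,1\}^d$ with $\phi_{\mathcal S}(\Sigma)=\phi_0$ and $\phi_*(P)^2\le\phi_0^2(\phi_0^2/s_0)^{K-1}$.*

In this class, compatibility of $\Sigma$ is therefore necessary and sufficient. The loss caused by greedy selection does not depend on $d$, and the exponent $K-1$ cannot be improved.

### 4.3 Examples

In both examples, $\mathcal S=[d]$.

**Example 1 (flags are needed).** Let $d=K=2$ and $X_1=(1,0)$. With probability $1/2$ let $X_2=(1,-1)$, and otherwise let $X_2$ be uniform on $[0,1]\times[-1,1]$. If $\beta$ is a positive multiple of $e_1$, both $(1,0)$ and $(1,-1)$ are selected with positive probability. For any other $\beta$, the uniform part is selected with positive probability. So every $G_\beta$ is positive definite. However, the flag $(e_1,e_2)$ selects $X_1$ almost surely and forms a trap with $v=e_2$. This distribution is not greedy-applicable.

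**Example 2 (no independent arm).** Two distinct items are drawn uniformly from a finite set $C\subset\mathbb R^d$. Extending a flag can only shrink $\mathrm{Top}_{\mathbf u}$, so it suffices to consider flags of length $d$. Such a flag selects every item except the lowest one with positive probability. The possible lowest items are the vertices of the convex hull of $C$. Hence the distribution is greedy-applicable if and only if $C\setminus\{y\}$ spans $\mathbb R^d$ for every vertex $y$.

## 5 Application to Several Algorithms

We now bound the regret without passing through $\phi_*$. For $\delta\ge0$, put $\bar\delta=\min\{\delta,1\}$ and

$$
\psi_2(\delta)=\sqrt{\bar\delta\log(e/\bar\delta)},\qquad
\psi_K(\delta)=\min\{1,K\delta^{1/K}\}\quad(K\ge3),
$$

with $\psi_2(0)=0$. For $\Gamma>0$, define the truncated error

$$h_{v,\Gamma}(\mathcal X)=\min\Big\{1,\ \min_k|v^\top X_k|/\Gamma\Big\}^2 .$$

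The key lemma controls the regret by the *smallest* prediction error among the arms. Whichever arm is selected, its error is at least this large.

**Lemma 2.** *Let $P$ be $L$-overlapping, $\beta\in\mathbb R^d$ and $v=\beta-\beta^*$. Suppose that $\max_k|X_k^\top\beta^*|\le\Gamma$ almost surely, or that $\max_k|v^\top X_k|\le\Gamma$ almost surely. Then*

$$\mathrm{reg}(\beta)\le5L\Gamma\,\psi_K(\mathbb Eh_{v,\Gamma}).$$

### 5.1 Greedy Algorithm with the LASSO Estimator

Let $\zeta_t=\sqrt{(4\log t+2\log d)/t}$ and $\lambda_t=4\sigma x_{\max}\zeta_t$. The estimator analyzed by Ichikawa et al. (2024) is

$$\hat\beta_t\in\arg\min_\beta\ \frac1t\sum_{s\le t}(r_s-X_{a_s}^{s\top}\beta)^2+\lambda_t\|\beta\|_1. \tag{2}$$

**Theorem 4.** *Let Assumption 1 hold, let $P$ be $L$-overlapping, and put $\Lambda=8(\sigma+bx_{\max})\zeta_T$. The greedy algorithm with (2) satisfies*

$$R(T)\le16bx_{\max}+27Lbx_{\max}T\,\psi_K\Big(\frac{\Lambda}{4bx_{\max}}\Big).$$

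*If $\phi_0>0$, it also satisfies*

$$R(T)\le16bx_{\max}+10L\Lambda T\,\rho^{-K}\psi_K(\rho^K).$$

The first bound is $\tilde O(KT^{1-1/(2K)})$ and needs no compatibility. For $K=2$, the second is $O\big(s_0\phi_0^{-2}\sqrt{T\log(dT)\log(e/\rho)}\big)$ when $L,\sigma,b,x_{\max}$ are fixed. Up to the last logarithm, this is the rate of Oh, Iyengar, and Zeevi (2021), obtained here without relaxed symmetry.

### 5.2 Greedy Algorithm with the $\ell_0$-Penalized Estimator

Let $\ell=\log(1+4Tb^2x_{\max}^2/\sigma^2)+2\log(4dT)$ and

$$\hat\beta_t\in\arg\min_{\|\beta\|_1\le b}\ \sum_{s\le t}(r_s-X_{a_s}^{s\top}\beta)^2+6\sigma^2\ell\,\|\beta\|_0. \tag{3}$$

This estimator uses no knowledge of $s_0$ or $L$. Let $B\ge\sigma$ satisfy $\max_k|X_k^\top\beta^*|\le B$ almost surely. One can always take $B=\max\{\sigma,bx_{\max}\}$.

**Theorem 5.** *Under Assumption 1, for every $L$-overlapping $P$, the greedy algorithm with (3) satisfies*

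$$R(T)\le75\,LB\,T\,\psi_K(s_0\ell/T).$$

For two conditionally i.i.d. arms, this is $\tilde O(\sqrt{s_0T})$ under every bounded distribution. Ren and Zhou (2024) obtain this rate under a diversity condition, with a constant that depends on that condition. The next theorem shows that the dependence of our bound on $K$, $s_0$, $d$ and $T$ is exact, including the logarithms.

**Theorem 6.** *Let $K,T\ge2$ and $2\le s_0\le d$, and put $\sigma=x_{\max}=1$, $b=s_0$ and $B=2$. There are i.i.d. arms in $[0,1]^d$ and an $s_0$-sparse $\beta^*$ obeying these bounds such that, for every $1$-sub-Gaussian noise, the greedy algorithm with (3) satisfies*

$$R(T)\ge10^{-6}\,T\,\psi_K(s_0\ell/T).$$

Here $\ell=\Theta(\log dT)$, which gives the rates stated in Section 1. We have not optimized the constants.

### 5.3 Other Settings

**Dense setting.** If the penalty is removed from (3), the estimator is a convex least squares problem, and Theorem 5 holds with $d$ in place of $s_0$ (Appendix B.4).

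In this setting, Theorem 1 also identifies when accurate predictions on the selected arms force low regret. The obstruction is a limiting form of the decoys of Slivkins, Xu, and Zuo (2025).

**Proposition 1.** *Let $\Sigma\succ0$, $\lambda_*=\inf_\beta\lambda_{\min}(G_\beta)$ and $\mathrm{err}(\beta)=(\beta-\beta^*)^\top G_\beta(\beta-\beta^*)$. If $\lambda_*>0$, then for all $\beta$ and $\beta^*$,*

$$\mathrm{reg}(\beta)\le2\sqrt{K\lambda_{\max}(\Sigma)\,\mathrm{err}(\beta)/\lambda_*}.$$

*If $\lambda_*=0$, there are $\beta^*$ and a sequence $(\beta_t)$ with $\sum_t\mathrm{err}(\beta_t)\le1$ and $\inf_t\mathrm{reg}(\beta_t)>0$.*

**Combinatorial setting.** The proof of Theorem 1 uses only that the selection probabilities are functions of the signs of $\beta^\top(X_k-X_j)$. It therefore also applies when a fixed number of top arms is selected. In Definition 2, $\mathrm{Top}_{\mathbf u}$ then becomes the set of arms selected with positive probability.

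## 6 Discussion and Conclusion

We characterized the greedy-applicable distributions and their bases. For conditionally i.i.d. arms, we showed that sublinear regret needs no diversity assumption, and we found the exact worst-case rate of a sparsity-agnostic greedy algorithm.

Some limitations remain. First, outside the overlapping class, Theorem 1 decides whether $\phi_*$ is positive but gives no explicit lower bound. Second, (3) is a best-subset problem and is computationally hard in general. The LASSO is efficient, but our distribution-free bound for it is weaker, and we have not shown that bound to be tight. Third, Theorem 6 concerns the estimator (3) and is not a lower bound for all algorithms. Explicit exploration attains $\sqrt T$ dependence for every $K$ (Foster and Rakhlin 2020). Finally, our bounds do not replace the faster rates that hold under margin or strong diversity conditions.

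## Appendix A: Proofs of the Results in Section 4

### A.1 Proof of Theorem 1

Write $\beta_n\rightsquigarrow\mathbf u$ if, for each $z\in\mathbb R^d$, we have $\mathrm{sgn}(\beta_n^\top z)=\mathrm{sgn}_{\mathbf u}(z)$ for all sufficiently large $n$.

**Lemma 1.** *(a) Every sequence in $\mathbb R^d$ has a subsequence with $\beta_n\rightsquigarrow\mathbf u$ for some flag $\mathbf u$. (b) For every flag $\mathbf u$, we have $\sum_jn^{-j}u_j\rightsquigarrow\mathbf u$.*

*Proof.* In (b), the first nonzero term of $\sum_jn^{-j}u_j^\top z$ dominates for large $n$.

For (a), we show by induction on $\dim W$ that a sequence in a subspace $W$ has such a subsequence with a flag contained in $W$. If infinitely many $\beta_n$ vanish, take the empty flag. This covers $\dim W=0$.

Otherwise, pass to a subsequence with $\beta_n/\|\beta_n\|_2\to u_1\in W$. Let $\beta_n'$ be the projection of $\beta_n$ onto $W\cap u_1^\perp$. By induction, along a further subsequence, $\beta_n'\rightsquigarrow(u_2,\dots,u_m)$ for a flag in $W\cap u_1^\perp$. If $u_1^\top z\ne0$, then $\beta_n^\top z$ eventually has the sign of $u_1^\top z$. If $u_1^\top z=0$, then $\beta_n^\top z=\beta_n'^\top z$. Hence $\beta_n\rightsquigarrow(u_1,\dots,u_m)$. ∎

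Suppose that $\beta_n\rightsquigarrow\mathbf u$. For each $\mathcal X$, apply the definition to the finitely many differences $X_k-X_j$. This gives

$$\mathrm{Top}_{\beta_n}(\mathcal X)=\mathrm{Top}_{\mathbf u}(\mathcal X)\quad\text{for all sufficiently large }n. \tag{4}$$

Dominated convergence, with dominating function $\sum_k\|X_k\|_2^2$, gives $G_{\beta_n}\to G_{\mathbf u}$. Thus $\phi_{\mathcal S}(G_{\beta_n})\to\phi_{\mathcal S}(G_{\mathbf u})$.

By Lemma 1(b), every flag satisfies $\phi_{\mathcal S}(G_{\mathbf u})\ge\phi_*(P)$. By Lemma 1(a) applied to a minimizing sequence, some flag attains equality. Finally, $\phi_{\mathcal S}(G_{\mathbf u})=0$ if and only if some $v\in\mathcal D$ satisfies

$$0=v^\top G_{\mathbf u}v=\mathbb E\Big[\frac1{|\mathrm{Top}_{\mathbf u}|}\sum_{k\in\mathrm{Top}_{\mathbf u}}(v^\top X_k)^2\Big].$$

This says exactly that $(\mathbf u,v)$ is a trap. ∎

### A.2 Proof of Corollary 1

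For (a), a trap for $P$ is also a trap for $\tilde P$.

For (b), Lemma 1(b), (4) and dominated convergence show that Assumption 3 implies

$$\Pr(i\in\mathrm{Top}_{\mathbf u})>0\quad\text{for every flag }\mathbf u. \tag{5}$$

A trap $(\mathbf u,v)$ would therefore give $\Pr(v^\top X_i=0)>0$. ∎

### A.3 Proof of Theorem 2

**(a)** Suppose that $\mu$ is not a basis. Then some $P$ with $X_i\sim\mu$ satisfies Assumptions 2 and 3 and has a trap $(\mathbf u,v)$. Put

$$f(y)=\Pr(y\succeq_{\mathbf u}X_k\text{ for all }k\ne i),\qquad H=\{y:f(y)>0\}.$$

The function $f$ is Borel and nondecreasing for $\succeq_{\mathbf u}$, so $H$ is a generalized half-space. By independence and (5), $\int f\,d\mu>0$, and thus $\mu(H)>0$. The trap gives $\int_{\mathbb R^d\setminus v^\perp}f\,d\mu=0$, and thus $\mu(H\setminus v^\perp)=0$.

Conversely, let $H$ be upward closed for $\mathbf u$, with $\mu(H)>0$ and $\mu(H\setminus v^\perp)=0$ for some $v\in\mathcal D$. Take independent arms with $X_i\sim\mu$ and $X_k\sim\mu(\cdot\mid H)$ for $k\ne i$. Given $X_i\in H$, the arms are i.i.d. So every greedy policy selects $i$ with probability at least $\mu(H)/K$, and Assumptions 2 and 3 hold. Almost surely some arm lies in $H$. Every top arm for $\mathbf u$ then lies in $H$, and hence almost surely in $v^\perp$. Thus $(\mathbf u,v)$ is a trap.

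**(b)** If $H$, $v$ and $j$ exist, then $X_j\in H$ almost surely, and the preceding argument gives a trap.

Conversely, let $(\mathbf u,v)$ be a trap. Put $f_k(y)=\Pr(y\succeq_{\mathbf u}X_k)$ and $H_k=\{f_k>0\}$. For independent $Y,Y'\sim\mu_k$, Fubini's theorem gives $\Pr(Y\notin H_k,\ Y\succeq_{\mathbf u}Y')=0$. The same holds with $Y$ and $Y'$ exchanged. Since the preorder is total, $\Pr(Y\notin H_k,\ Y'\notin H_k)=0$, so $\mu_k(H_k)=1$.

Upward closed sets of a total preorder are nested. Hence $H=\bigcap_kH_k$ equals some $H_j$, and $\mu_j(H)=1$. For each $k$, the trap gives

$$\int_{\mathbb R^d\setminus v^\perp}\prod_{l\ne k}f_l\ d\mu_k=0.$$

The integrand is positive on $H$, so $\mu_k(H\setminus v^\perp)=0$. ∎

### A.4 Proof of Theorem 3

The upper bound follows from $G_0=\Sigma$.

Define $m(v)=\mathbb E\min_k(v^\top X_k)^2$. Then $v^\top G_\beta v\ge m(v)$ for all $\beta$ and $v$. Fix $v\in\mathcal D$ and put $\Gamma_v=x_{\max}\|v\|_1$. Definition 3 and Jensen's inequality for the probability measure $2z\,dz$ on $[0,1]$ give

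$$
\frac{m(v)}{\Gamma_v^2}=\int_0^12z\Pr\Big(\min_k|v^\top X_k|>\Gamma_vz\Big)dz
\ge\Big(\int_0^1\frac{2z}{LK}\sum_k\Pr(|v^\top X_k|>\Gamma_vz)\,dz\Big)^K
=\Big(\frac{v^\top\Sigma v}{L\Gamma_v^2}\Big)^K.
$$

Since $\|v\|_1\le4\|v_{\mathcal S}\|_1$, we have $v^\top\Sigma v\ge L\rho\Gamma_v^2$. In particular $\rho\le1$, and

$$m(v)\ge\rho^{K-1}\,v^\top\Sigma v/L\ge\rho^K\Gamma_v^2\qquad(v\in\mathcal D). \tag{6}$$

The first inequality in (6) proves the lower bound.

For the converse, put $q=\phi_0^2/s_0$. On $\mathcal S$, let an arm equal the all-ones vector with probability $q$. Otherwise, let it be a uniformly random sign vector with sum zero. Outside $\mathcal S$, use independent uniform signs.

The eigenvalues of $\Sigma$ are $qs_0=\phi_0^2$ on the indicator vector $\mathbf 1_{\mathcal S}$, $(1-q)s_0/(s_0-1)\ge1$ on its orthogonal complement in $\mathbb R^{\mathcal S}$, and $1$ outside $\mathcal S$. We have $\phi_{\mathcal S}(\Sigma)^2\ge\lambda_{\min}(\Sigma)=\phi_0^2$, and $v=\mathbf 1_{\mathcal S}$ gives equality.

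For $\beta=-\mathbf 1_{\mathcal S}$, the all-ones pattern is selected only if all $K$ arms have it. Testing with $v=\mathbf 1_{\mathcal S}$ gives $\phi_{\mathcal S}(G_\beta)^2\le s_0q^K=\phi_0^2q^{K-1}$. ∎

## Appendix B: Proofs of the Results in Section 5

We write $Z_s=X_{a_s}^s$ and

$$Q_t(v)=\sum_{s\le t}(v^\top Z_s)^2,\qquad M_t(v)=\sum_{s\le t}\epsilon_s\,v^\top Z_s.$$

The function $\psi_K$ is nondecreasing and satisfies $\psi_K(\delta)\ge\bar\delta$. Moreover,

$$\psi_K(c\delta)\le\sqrt c\,\psi_K(\delta)\qquad(c\ge1). \tag{7}$$

This is immediate for $K\ge3$. For $K=2$, it holds because $\psi_2^2$ is concave and vanishes at zero.

By convexity, a random variable $Y\in[0,1]$ satisfies

$$\mathbb Ee^{-Y}\le e^{-\mathbb EY/2},\qquad\mathbb Ee^{Y}\le e^{2\mathbb EY}, \tag{8}$$

and the same holds for conditional expectations.

### B.1 Proof of Lemma 2

Let $a$ be the selected arm and $a^*$ an optimal arm. Since $\beta^\top X_a\ge\beta^\top X_{a^*}$,

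$$(X_{a^*}-X_a)^\top\beta^*\le v^\top(X_a-X_{a^*})\le2\max_k|v^\top X_k|.$$

Under either hypothesis, the left side is also at most $2\Gamma$.

Put $p(z)=\Pr(\min_k|v^\top X_k|>\Gamma z)$ and $\delta=\mathbb Eh_{v,\Gamma}=\int_0^12zp(z)\,dz\le1$. A union bound and Definition 3 give

$$
\mathrm{reg}(\beta)\le2\Gamma\int_0^1\Pr\Big(\max_k|v^\top X_k|>\Gamma z\Big)dz
\le2\Gamma\min\Big\{1,\ KL\int_0^1p^{1/K}dz\Big\}. \tag{9}
$$

If $\delta=0$, the right side vanishes, so assume $\delta>0$. For $K\ge3$, Hölder's inequality gives

$$\int_0^1p^{1/K}dz\le\delta^{1/K}\Big(\int_0^1(2z)^{-1/(K-1)}dz\Big)^{1-1/K}\le2\delta^{1/K}.$$

For $K=2$, split the integral at $\sqrt\delta$ and apply the Cauchy–Schwarz inequality twice:

$$
\int_0^1\sqrt p\,dz\le\sqrt\delta+\sqrt\delta\Big(\int_{\sqrt\delta}^1\frac{dz}{2z}\Big)^{1/2}
=\sqrt\delta\Big(1+\tfrac12\sqrt{\log(1/\delta)}\Big)\le\tfrac{\sqrt5}2\,\psi_2(\delta).
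$$

Substituting into (9) proves the claim, since $4\le2\sqrt5\le5$. ∎

### B.2 Proof of Theorem 4

Fix $t<T$. Let $\hat G=t^{-1}\sum_{s\le t}Z_sZ_s^\top$ and $\bar G=t^{-1}\sum_{s\le t}G_{\hat\beta_{s-1}}$. Each coordinate of $\epsilon_sZ_s$ is conditionally $\sigma x_{\max}$-sub-Gaussian. By Hoeffding's lemma, each entry of $Z_sZ_s^\top-G_{\hat\beta_{s-1}}$ is conditionally $x_{\max}^2$-sub-Gaussian. Chernoff and union bounds show that, with probability at least $1-4/t^2$,

$$\Big\|\frac1t\sum_{s\le t}\epsilon_sZ_s\Big\|_\infty\le\frac{\lambda_t}4,\qquad
\max_{j,l}|\hat G_{jl}-\bar G_{jl}|\le2x_{\max}^2\zeta_t.$$

Work on this event and put $v=\hat\beta_t-\beta^*$. Optimality in (2) gives

$$v^\top\hat Gv+\lambda_t\|\hat\beta_t\|_1\le\tfrac12\lambda_t\|v\|_1+\lambda_t\|\beta^*\|_1.$$

It follows that $\|\hat\beta_t\|_1\le3b$, so $\|v\|_1\le4b$. It also follows that

$$v^\top\hat Gv+\tfrac12\lambda_t\|v_{\mathcal S^c}\|_1\le\tfrac32\lambda_t\|v_{\mathcal S}\|_1,$$

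so $v\in\mathcal D\cup\{0\}$. Put $\Lambda_t=\Lambda\sqrt{T/t}\ge8(\sigma+bx_{\max})\zeta_t$. With $m$ and $\Gamma_v$ as in Appendix A.4,

$$m(v)\le v^\top\bar Gv\le\tfrac32\lambda_t\|v\|_1+2x_{\max}^2\zeta_t\|v\|_1^2\le\Lambda_t\Gamma_v. \tag{10}$$

For any positive $\Gamma\ge\Gamma_v$, we have $\mathbb Eh_{v,\Gamma}=m(v)/\Gamma^2\le\Lambda_t/\Gamma$. Lemma 2 then gives

$$\mathrm{reg}(\hat\beta_t)\le5L\Gamma\,\psi_K(\Lambda_t/\Gamma). \tag{11}$$

For the first bound, take $\Gamma=4bx_{\max}$ and sum (11), using (7) and $\sum_{t\le T}(T/t)^{1/4}\le4T/3$.

For the second bound, (6) and (10) give $\Gamma_v\le\Lambda_t\rho^{-K}$. Take $\Gamma=\Lambda_t\rho^{-K}$ in (11) and use $\sum_{t\le T}\Lambda_t\le2\Lambda T$.

In both cases, the first round and the exceptional events contribute at most $2bx_{\max}(1+\sum_t4/t^2)\le16bx_{\max}$. ∎

### B.3 A Uniform Bound for the Noise

We use Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011). Let $z_s$ be predictable vectors, let $\epsilon_s$ be conditionally $\sigma$-sub-Gaussian, and put $V_t=\gamma I+\sum_{s\le t}z_sz_s^\top$ with $\gamma>0$. The theorem states that, with probability at least $1-\eta$, for all $t$,

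$$\Big\|\sum_{s\le t}\epsilon_sz_s\Big\|_{V_t^{-1}}^2\le\sigma^2\big(\log\det(V_t/\gamma)+2\log(1/\eta)\big).$$

**Lemma 3.** *Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-1/(3T)$ on which, for all $t\le T$ and all $\|v\|_1\le2b$,*

$$2|M_t(v)|\le\tfrac12Q_t(v)+3\sigma^2\ell\|v\|_0. \tag{12}$$

*Proof.* For each nonempty $J\subset[d]$, apply the cited theorem to the coordinates of $Z_s$ in $J$, with $\gamma=\sigma^2/(4b^2)$ and $\eta=(4dT)^{-|J|}$. The total failure probability is at most $\sum_{j\ge1}(4T)^{-j}\le1/(3T)$.

By Hadamard's inequality, the right side of the cited bound is at most $\sigma^2\ell|J|$. For $v$ with support $J$, the Cauchy–Schwarz inequality and $\gamma\|v\|_2^2\le\sigma^2$ give

$$M_t(v)^2\le\sigma^2\ell|J|\,(Q_t(v)+\sigma^2).$$

Hence $2|M_t(v)|\le\frac12(Q_t(v)+\sigma^2)+2\sigma^2\ell|J|$. This implies (12) because $\ell\ge1$. ∎

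### B.4 Proof of Theorem 5

**Step 1: the error on the selected arms.** On $\mathcal E$, put $v=\hat\beta_t-\beta^*$. Optimality in (3) and (12) give

$$
Q_t(v)+6\sigma^2\ell\|\hat\beta_t\|_0\le2M_t(v)+6\sigma^2\ell s_0
\le\tfrac12Q_t(v)+3\sigma^2\ell\|\hat\beta_t\|_0+9\sigma^2\ell s_0.
$$

Therefore $\|\hat\beta_t\|_0\le3s_0$, and

$$Q_t(v)\le18\sigma^2s_0\ell,\qquad\|v\|_0\le4s_0. \tag{13}$$

**Step 2: from the sample to the distribution.** Write $h_w=h_{w,B}$ and $\mathcal V=\{w:\|w\|_0\le4s_0,\ \|w\|_1\le2b\}$. By the volume bound on each support, $\mathcal V$ has an $\ell_1$-net of radius $B/(2x_{\max}T)$ whose size is at most

$$\big(d(1+8Tbx_{\max}/B)\big)^{4s_0}\le e^{4s_0\ell}.$$

The inequality uses $B\ge\sigma$ and $1+8Ty\le5T(1+4Ty^2)$ with $y=bx_{\max}/\sigma$.

For fixed $w$, the variables $h_w(\mathcal X^s)$ are i.i.d. in $[0,1]$. By (8) and Markov's inequality,

$$t\,\mathbb Eh_w\le2\sum_{s\le t}h_w(\mathcal X^s)+10s_0\ell$$

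fails with probability at most $e^{-5s_0\ell}$. So it holds for all net points and all $t\le T$ with probability at least $1-Te^{-\ell}\ge1-1/T$. Since $|h_w-h_{w'}|\le2x_{\max}\|w-w'\|_1/B$, it extends to every $w\in\mathcal V$ after adding $3$ to the right side.

For any selected arm, $h_v(\mathcal X^s)\le(v^\top Z_s)^2/B^2$. On the intersection of the two events, (13) thus gives

$$t\,\mathbb Eh_v\le36s_0\ell+10s_0\ell+3\le49s_0\ell,$$

where the expectation is over a fresh $\mathcal X$ with $v$ held fixed.

**Step 3: summation.** On this intersection, Lemma 2 and (7) give

$$\mathrm{reg}(\hat\beta_t)\le35LB\sqrt{T/t}\ \psi_K(s_0\ell/T).$$

The sum over $t$ is at most $70LBT\psi_K(s_0\ell/T)$. The first round and the exceptional events add at most $2B+2BT\cdot4/(3T)\le5B$. Since $T\psi_K(s_0\ell/T)\ge1$, the theorem follows. ∎

Without the penalty, $Q_t(v)\le2M_t(v)$ and (12) give $Q_t(v)\le6\sigma^2d\ell$. So (13) holds with $d$ in place of $s_0$, and Steps 2 and 3 are unchanged. This proves the claim in Section 5.3.

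### B.5 Proof of Theorem 6

The instance has a common arm of moderate reward and rare arms of higher reward. Once the common arm has been learned, the rare arms are ranked last. They are then selected too seldom to enter the model.

**Step 1: the instance.** Put $\delta=s_0\ell/T$, $\psi=\psi_K(\delta)$, $\xi=\log(e/\bar\delta)$ and $c=10^{-4}$. Define a number $\alpha$ and a nonincreasing function $g$ on $[0,1]$ by

$$
\begin{aligned}
K\ge3:&\quad\alpha=c\psi/K,&&g(z)=I[z\le\alpha],\\
K=2:&\quad\alpha=c\sqrt{\bar\delta/\xi},&&g(z)=\min\{1,\alpha/z\}\,I[z\le1/4].
\end{aligned}
$$

Let $\tau=\min\{\alpha,1/(4b^2T)\}$. To generate an arm, draw $U$ uniformly from $[0,1]$ and, independently, $\iota$ uniformly from $\{2,\dots,s_0\}$. Set

$$
X=\begin{cases}e_1,&U>1/2,\\ \tau Ue_1+g(U)e_\iota,&U\le1/2,\end{cases}
\qquad\quad\beta^*=\tfrac12e_1+\sum_{j=2}^{s_0}e_j.
$$

The required bounds on the features, the parameter and the mean rewards hold. Call an arm *common* if $U>1/2$.

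The greedy policy for $\theta e_1$ selects uniformly if $\theta=0$. If $\theta>0$, it selects a common arm when one is present, and otherwise the arm with the largest $U$. In both cases, a common arm is selected with probability at least $1/2$. The selection does not depend on the indices $\iota$.

**Step 2: these policies have large regret.** We claim that

$$\mathrm{reg}(\theta e_1)\ge c\psi/32\qquad(\theta\ge0). \tag{14}$$

Let $K\ge3$. The probability that a common arm is selected while another arm has $U\le\alpha$ is at least

$$\tfrac12\big(1-(1-\alpha)^{K-1}\big)\ge K\alpha/6,$$

because $K\alpha\le1$. The loss on this event is at least $1/2$. So the regret is at least $c\psi/12$.

Let $K=2$. If $U_1\le1/4<U_2\le1/2$, arm 2 is selected with probability at least $1/2$. The loss is then at least $g(U_1)-\tau/4\ge g(U_1)/2$. Since $4\alpha\le\sqrt{\bar\delta}$, the regret is at least

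$$\frac1{16}\int_0^{1/4}g(z)\,dz=\frac\alpha{16}\Big(1+\log\frac1{4\alpha}\Big)\ge\frac{\alpha\xi}{32}=\frac{c\psi}{32}.$$

**Step 3: these policies collect little information.** The mean of $g(U)^2$ for the selected arm is $q_0=\mathbb Eg(U)^2$ if $\theta=0$, and $q_1=\mathbb Eg(\max_kU_k)^2$ if $\theta>0$. We claim that

$$q_1\le q_0\le2c,\qquad q_1\le2c\delta. \tag{15}$$

Monotonicity of $g$ gives $q_1\le q_0$. For $K\ge3$, we have $q_0=\alpha\le c$ and $q_1=\alpha^K\le c\delta$. For $K=2$, we have $q_0\le2\alpha\le2c$ and

$$q_1=\alpha^2+2\alpha^2\log\frac1{4\alpha}\le2\alpha^2\log\frac1\alpha\le\frac{2\alpha^2\xi}c=2c\bar\delta.$$

The last inequality uses $\log(1/\alpha)\le\log(1/c)+\xi\le\xi/c$.

**Step 4: the estimator.** Let $W_j(t)=\sum_{s\le t}Z_{s,j}^2$. We claim the following on $\mathcal E$. If $W_j(t)\le\ell$ for all $j\ge2$, then $\hat\beta_t=\theta e_1$ with $\theta\ge0$. If in addition $W_1(t)>72\ell$, then $\theta>0$.

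Let $F$ be the objective in (3). Consider a feasible point $\theta e_1+w$, where $w$ has nonempty support $J\subset\{2,\dots,d\}$. Then $\theta e_1$ is also feasible. Each $Z_s$ has at most one nonzero coordinate beyond the first, and $W_j(t)=0$ for $j>s_0$. Hence $Q_t(w)=\sum_{j\in J}w_j^2W_j(t)$, and

$$
F(\theta e_1+w)-F(\theta e_1)=Q_t(w)-2\sum_{j\in J}w_jW_j(t)-2M_t(w)+6\ell|J|-(1-2\theta)\sum_{s\le t}Z_{s,1}\,w^\top Z_s.
$$

If $w^\top Z_s\ne0$, then $Z_{s,1}\le\tau$. So the last term is at most $4b^2T\tau\le1$ in absolute value. By (12) and $y^2/2-2y\ge-2$, the difference is at least

$$\sum_{j\in J}\big(3\ell-2W_j(t)\big)-1\ge\ell-1>0.$$

Thus every minimizer has the form $\theta e_1$.

All features are nonnegative, so $C:=\sum_{s\le t}Z_{s,1}Z_s^\top\beta^*\ge W_1(t)/2$. For feasible $\theta\ne0$,

$$F(\theta e_1)-F(0)=\theta^2W_1(t)-2\theta C-2M_t(\theta e_1)+6\ell.$$

By (12), this is at least $3\ell$ if $\theta<0$, and at most $9\ell-W_1(t)/8$ if $\theta=1/2$. The claim follows.

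**Step 5: the whole trajectory.** Let $n_0=\lceil400\ell\rceil$. Let $\chi_t$ be the indicator that $\hat\beta_{t-1}=\theta e_1$, with $\theta\ge0$ if $t\le n_0$ and $\theta>0$ if $t>n_0$. It is determined before round $t$, and $\chi_1=1$.

For $2\le j\le s_0$, put $W_j'=\sum_{t\le T}\chi_tZ_{t,j}^2$. By (15), the conditional mean of the $t$-th term is at most $2c/(s_0-1)$ for $t\le n_0$, and at most $2c\delta/(s_0-1)$ afterwards. These bounds sum to at most

$$\frac{2cn_0+2cs_0\ell}{s_0-1}\le806c\ell\le\frac\ell{10}.$$

By (8), $\Pr(W_j'>\ell)\le e^{-4\ell/5}\le1/(4dT)$. So $W_j'\le\ell$ for all these $j$ with probability at least $7/8$.

If $T>n_0$, let $Y_t$ be the indicator that $\chi_t=0$ or that a common arm is selected in round $t$. Its conditional mean is at least $1/2$. By (8),

$$\Pr\Big(\sum_{t\le n_0}Y_t\le72\ell\Big)\le e^{72\ell-n_0/4}\le\frac18.$$

Also $\Pr(\mathcal E)\ge5/6$. Hence, with probability at least $1/2$, the event $\mathcal E$ holds, all $W_j'\le\ell$, and, if $T>n_0$, $\sum_{t\le n_0}Y_t>72\ell$.

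On this event, suppose that $\chi_1=\dots=\chi_t=1$ for some $t<T$. Then $W_j(t)\le\ell$ for all $j\ge2$. If $t\ge n_0$, we also have $W_1(t)\ge\sum_{s\le n_0}Y_s>72\ell$. Step 4 gives $\chi_{t+1}=1$. By induction, $\Pr(\chi_t=1)\ge1/2$ for all $t\le T$. Now (14) yields

$$R(T)\ge cT\psi/64\ge10^{-6}\,T\psi.\qquad∎$$

### B.6 Proof of Proposition 1

Let $\lambda_*>0$ and $v=\beta-\beta^*$. As in Appendix B.1,

$$\mathrm{reg}(\beta)\le2\,\mathbb E\max_k|v^\top X_k|\le2\sqrt{K\,v^\top\Sigma v}.$$

The first claim follows from $\lambda_*\|v\|_2^2\le\mathrm{err}(\beta)$.

Let $\lambda_*=0$. Theorem 1, applied with the index set $[d]$, gives a trap $(\mathbf u,v)$ with $v\ne0$. The top arms lie in $v^\perp$, so both $\max_kv^\top X_k$ and $\max_k(-v)^\top X_k$ are almost surely nonnegative. Since $\Sigma\succ0$, we can choose the sign of $v$ so that $\Delta=\mathbb E\max_kv^\top X_k>0$.

Take $\beta^*=v$ and $\beta_n=\sum_jn^{-j}u_j$. Then $\beta_n\to0$ and $G_{\beta_n}\to G_{\mathbf u}$, so $\mathrm{err}(\beta_n)\to v^\top G_{\mathbf u}v=0$. By (4) and dominated convergence, the mean reward of the selected arm tends to zero, so $\mathrm{reg}(\beta_n)\to\Delta$. A subsequence has the required properties. ∎
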